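\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\BR}{\mathsf{BR}}
\newcommand{\reals}{\mathbb{R}}

\title{The Complexity of Ambiguous Commitments in Multi-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader with $n$ actions announces a set of mixed strategies to $k$ followers. Each follower has $m$ actions and replies with a mixed strategy that maximizes his worst-case payoff over the set. Collina, Derr and Roth gave a polynomial-time algorithm for a near-optimal commitment when $n=2$, and proved NP-hardness when $n$ grows with $k$. We determine the complexity of the problem under every combination of constant bounds on $n$, $k$ and $m$, with payoffs encoded in binary. When ties are broken in the leader's favor, it can be solved exactly in polynomial time if $n\le2$, if $m=1$, if $k=1$, or if $k$ and one of $n,m$ are bounded. In every other case it is NP-hard, under any tie-breaking rule. Zero-sum games have the same classification, except that two followers become tractable.

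We also locate the limits of approximation. With $n=3$, $m=2$ and leader payoffs in $\{0,1\}$, even additive error $k^{1-\kappa}$ is NP-hard to achieve, for every fixed $\kappa>0$. With two followers, non-negative leader payoffs and favorable tie-breaking, there is a fully polynomial approximation scheme. With three followers, it is NP-hard to tell whether ambiguity gains the leader nothing or multiplies her payoff by an exponential factor.
\end{abstract}

\section{Introduction}

A Stackelberg leader normally announces one mixed strategy. Collina, Derr and Roth \cite{cdr} proposed that she announce a \emph{set} of mixed strategies, to followers who guard against its worst element. They showed that this is useless against one follower, but can raise her payoff by an unbounded factor against two. To collect this gain she has to find a good set, and here their results leave a wide gap. Their algorithm requires the leader to have $n=2$ actions. Their hardness proof uses a general-sum game in which $n$, the number $k$ of followers and the number $m$ of follower actions all grow with the instance.

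There are reasons to hope that much of this gap is tractable. An optimal classical commitment can be computed in polynomial time whenever $n$ is constant, and also whenever $k$ is constant. Moreover, for $n=3$ an ambiguous commitment is just a convex set in the plane, where dynamic programming often succeeds.

We show that ambiguity makes the problem NP-hard at the first opportunity in both parameters: with three leader actions, and with two followers. Together with matching algorithms, this classifies the problem under all constant bounds on $n$, $k$ and $m$. We obtain the corresponding classification for zero-sum games as well.

The two kinds of hardness have different causes. A follower with two nearly identical actions reveals, through his choice, where the commitment is touched by a supporting line of a given slope. When $n=3$, such followers can force the leader to choose between two positions for each vertex of a polygon. The effects of these choices add up along the boundary, which encodes Subset Sum. With few followers there are few vertices to choose, but a maxmin follower mixes, and his mixing probability is multiplied by the leader's probabilities. One such product suffices for hardness. With two followers the mixing probabilities can still be rounded safely, so approximation remains possible. With three, the product can be placed in an exact constraint on which almost the whole payoff depends.

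\subsection{Overview of Our Contributions}

\begin{itemize}
\item In Section~\ref{sec:model} we state the classification (Theorem~\ref{thm:main}). We also show that, under leader-favorable (\emph{strong}) tie-breaking, some optimal commitment has at most $k$ extreme points.
\item In Section~\ref{sec:alg} we give algorithms, all for strong tie-breaking. They are exact for $n\le2$, for a constant number of followers with payoff matrices of constant rank (Theorem~\ref{thm:exact}), and for zero-sum games with two followers. For general-sum games with two followers and non-negative leader payoffs we give a fully polynomial approximation scheme, or FPTAS (Theorem~\ref{thm:two}).
\item In Sections~\ref{sec:three} and~\ref{sec:five} we prove hardness with few leader actions. For $n=3$ and $m=2$, with leader payoffs in $\{0,1\}$, additive error $k^{1-\kappa}$ is NP-hard to achieve, although error $k$ is trivial (Theorem~\ref{thm:n3}). The exact problem stays NP-hard in zero-sum games (Theorem~\ref{thm:n3zs}). For $n=5$ and $m=6$, additive error $\epsilon_0k$ is NP-hard for some constant $\epsilon_0>0$, even with polynomially bounded integer payoffs (Theorem~\ref{thm:n5}).
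\item In Section~\ref{sec:few} we prove hardness with few followers: two in general-sum games (Theorem~\ref{thm:k2}) and three in zero-sum games (Theorem~\ref{thm:k3zs}). In general-sum games with three followers, the ambiguity gap of \cite{cdr} is NP-hard to approximate even within an exponential factor (Theorem~\ref{thm:k3}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{c|cc}
 & General-sum & Zero-sum\\ \hline
$n\le2$, or $m=1$, or $k=1$ & P & P\\
$k$ and $\min(n,m)$ bounded & P & P\\
$n=3$, $m=2$ & NP-hard, even with additive error $k^{1-\kappa}$ & NP-hard\\
$k=2$ & NP-hard, with an FPTAS & P\\
$k=3$ & NP-hard, even within a factor $2^{n^c}$ & NP-hard
\end{tabular}
\caption{Parameters not named in a row are unrestricted, and $\kappa,c>0$ are arbitrary constants. Algorithms assume strong tie-breaking, and hardness holds for every tie-breaking rule. The approximation statements concern leader payoffs in $[0,1]$.}
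\end{table}

Except in Theorem~\ref{thm:n5}, our reductions use numbers with polynomially many bits. We do not settle whether, for $n\in\{3,4\}$, additive error $\epsilon k$ is achievable in polynomial time for each fixed $\epsilon>0$.

\section{Related Work}

The model and the closest results are due to Collina, Derr and Roth \cite{cdr}. Their algorithm for $n=2$ returns a near-optimal interval for any efficiently computable tie-breaking rule, provided that no follower has a weakly dominated action. Their hardness theorem applies to rules that select extreme points of the response set. We know of no later improvement to either result. We borrow three ideas from them. Lemma~\ref{lem:witness} is the saddle-point argument of their single-follower theorem. Our exact algorithm for $n=2$ is a variant of their search over breakpoints. The followers in our reductions generalize their Include games, which detect whether the commitment contains a given point.

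Maxmin preferences were axiomatized by Gilboa and Schmeidler \cite{gs}. Deliberate ambiguity has been studied in mechanism design \cite{dkm}, persuasion \cite{bll} and contracting \cite{dfps}. D\"utting, Feldman and Rashti \cite{dfr} prove NP-hardness for ambiguous contracts with a bounded number of payment functions. These works concern a single agent. Hardness is also known when a single follower is approximately rational \cite{ghwx} or evaluates outcomes by a convex risk measure \cite{sinha}. In those two models the leader commits to one distribution.

For classical commitments, Conitzer and Sandholm \cite{cs} solve one linear program per follower action. Applied to profiles of actions, this handles any constant $k$. Personnat, Lin, Hossain and Parkes \cite{plhp} give a polynomial-time algorithm for many followers and constant $n$. The hardness in this paper is therefore caused by ambiguity.

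Two of our constructions adapt ideas from optimization and geometry. Pardalos and Vavasis \cite{pv} and Matsui \cite{matsui} showed that a single concave square, or a single product, makes optimization over a polytope NP-hard. Lemma~\ref{lem:parabola} is a version of their encoding, with the quantitative gap that we need. Abam, Lavasani and Pankratov \cite{alp} study the choice of a convex set enclosing points of maximum total weight, and Theorem~\ref{thm:n5} adapts their reduction on the moment curve. That problem is polynomial in the plane \cite{islands,alp}, in contrast with Theorem~\ref{thm:n3}.

\section{Model}\label{sec:model}

\subsection{Coupled Games and Ambiguous Commitments}

Write $\Delta_n$ for the probability simplex in $\reals^n$ and $e_a$ for a unit vector. A \emph{coupled Stackelberg game} is given by rational $n\times m$ matrices $A_i,B_i$ for $i\in[k]$, encoded in binary. If the leader plays $p\in\Delta_n$ and follower $i$ plays $y_i\in\Delta_m$, he receives $p^\top A_iy_i$ and she receives $\sum_ip^\top B_iy_i$. The game is \emph{zero-sum} if $B_i=-A_i$ for all $i$. Followers with fewer than $m$ actions are padded with duplicates.

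\begin{definition}[Ambiguous Commitment \cite{cdr}]
A \emph{commitment} is a non-empty closed convex set $P\subseteq\Delta_n$. The \emph{maxmin responses} of follower $i$ are
\[
\BR^a_i(P)=\argmax_{y\in\Delta_m}\ \min_{p\in P}p^\top A_iy .
\]
If the followers choose responses $y_1,\dots,y_k$, the leader's payoff is $\min_{p\in P}\sum_ip^\top B_iy_i$.
\end{definition}

Let $W^+(P)$ and $W^-(P)$ be the largest and smallest values of this payoff over all profiles of maxmin responses. Every tie-breaking rule gives a payoff between the two. By \emph{strong tie-breaking} we mean that the leader receives $W^+(P)$, and we put $W^*=\sup_PW^+(P)$. The classical value is $V^*=\max_pW^+(\{p\})$. When $V^*>0$, the ratio $W^*/V^*$ is the \emph{ambiguity gap}.

\subsection{Witnesses}

Let $f_i(p)=\max_ap^\top A_ie_a$. A \emph{witness} of follower $i$ is a minimizer of $f_i$ on $P$.

\begin{lemma}[Witnesses]\label{lem:witness}
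Let $P$ be a commitment.
\begin{enumerate}[(a)]
\item If $q$ is a witness and $y\in\BR_i^a(P)$, then $p^\top A_iy\ge f_i(q)$ for all $p\in P$, and every action in the support of $y$ is a best response to $q$.
\item If $q\in P$ and $y\in\Delta_m$ satisfy $p^\top A_iy\ge f_i(q)$ for all $p\in P$, then $q$ is a witness and $y\in\BR^a_i(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the minimax theorem, the follower's maxmin value is $\min_Pf_i$. This gives the inequality in (a), and its instance $p=q$ gives the claim about the support. In (b) we have $f_i(q)\le\min_{p\in P}p^\top A_iy\le\min_Pf_i\le f_i(q)$, so equality holds throughout.
\end{proof}

In particular, if $P$ is the convex hull of a list of rational points, then the maxmin values, and after them $W^+(P)$, can be computed by linear programming.

\begin{lemma}[One Point per Follower]\label{lem:program}
$W^*$ is the optimal value of the following program over $p_1,\dots,p_k\in\Delta_n$, $y_1,\dots,y_k\in\Delta_m$ and $\tau\in\reals$:
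\begin{equation}\label{eq:program}
\begin{aligned}
\text{maximize }\tau\quad\text{subject to}\quad
&p_j^\top A_iy_i\ge p_i^\top A_ie_a &&(i,j\in[k],\ a\in[m]),\\
&\textstyle\sum_ip_j^\top B_iy_i\ge\tau &&(j\in[k]).
\end{aligned}
\end{equation}
Every feasible solution satisfies $W^+(\conv\{p_1,\dots,p_k\})\ge\tau$.
\end{lemma}
\begin{proof}
Given a commitment and a profile of maxmin responses, let $p_i$ be a witness of follower $i$ and let $\tau$ be the leader's payoff. This is feasible by Lemma~\ref{lem:witness}(a). Conversely, in a feasible solution each $y_i$ is a maxmin response to $\conv\{p_1,\dots,p_k\}$ by Lemma~\ref{lem:witness}(b), and the leader receives at least $\tau$ on that set. The maximum exists by compactness.
\end{proof}

We will use the first family of constraints in the following equivalent form:
\begin{equation}\label{eq:split}
y_i\text{ is supported on best responses to }p_i,\qquad\text{and}\qquad(p_j-p_i)^\top A_iy_i\ge0\ \text{ for all }j.
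\end{equation}

\subsection{The Classification}

Our lower bounds take a form that does not depend on tie-breaking. An instance of Subset Sum, which is NP-complete \cite{karp}, consists of positive integers $a_1,\dots,a_N$ with sum $S$ and an integer target $1\le T\le S$. It asks whether $a(I):=\sum_{j\in I}a_j$ equals $T$ for some $I\subseteq[N]$.

\begin{definition}[Gap-Hardness]
A class of games is \emph{gap-hard} if a polynomial-time algorithm maps each Subset Sum instance to a game in the class and rationals $\alpha>\beta$, such that some commitment has $W^-(P)\ge\alpha$ on a yes-instance, while $W^*\le\beta$ on a no-instance.
\end{definition}

For such a class, and under any tie-breaking rule, it is NP-hard to tell optimal value at least $\alpha$ from optimal value at most $\beta$. It is also NP-hard to output rational points whose hull is within less than $\alpha-\beta$ of optimal, since evaluating $W^+$ on the hull would decide the instance.

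\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\bar n,\bar k,\bar m\in\{1,2,\dots\}\cup\{\infty\}$, and consider the games with $n\le\bar n$, $k\le\bar k$ and $m\le\bar m$.
\begin{enumerate}[(a)]
\item Suppose that $\bar n\le2$, or $\bar m=1$, or $\bar k=1$, or both $\bar k$ and $\min(\bar n,\bar m)$ are finite. Then $W^*$ and an optimal commitment under strong tie-breaking can be computed in polynomial time (as real algebraic numbers in the last case). Otherwise the class is gap-hard.
\item The same holds for zero-sum games, with the condition $\bar k=1$ replaced by $\bar k\le2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithms are given by Theorems~\ref{thm:exact} and~\ref{thm:two}(a). In the remaining cases $\bar n\ge3$, $\bar m\ge2$, and $\bar k\ge2$ in (a) or $\bar k\ge3$ in (b). If $\bar k=\infty$, apply Theorem~\ref{thm:n3} or~\ref{thm:n3zs}. If $\bar k$ is finite, then $\bar n=\bar m=\infty$, and we apply Theorem~\ref{thm:k2} or~\ref{thm:k3zs}.
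\end{proof}

\section{Poly-time Algorithms}\label{sec:alg}

Tie-breaking is strong throughout this section. We use Carath\'eodory's theorem in the following form: the values of $d$ linear functions at a probability vector are also attained at a probability vector supported on at most $d+1$ of its non-zero coordinates.

\subsection{Exact Algorithms}

\begin{theorem}\label{thm:exact}
$W^*$ and an optimal commitment can be computed in polynomial time in each of these cases:
\begin{enumerate}[(a)]
\item $m=1$ or $k=1$;
\item $n\le2$;
\item $k$ and $r=\max_i\operatorname{rank}A_i$ are bounded by constants. Here the output consists of real algebraic numbers.
\end{enumerate}
\end{theorem}

Since $r\le\min(n,m)$, part (c) covers the last tractable case of Theorem~\ref{thm:main}.

\begin{proof}
(a) If $m=1$, the leader commits to her best pure action. If $k=1$, program~\eqref{eq:program} is the classical Stackelberg problem \cite{cs}, as observed in \cite{cdr}.

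(b) The case $n=1$ is trivial. For $n=2$, identify $\Delta_2$ with $[0,1]$. Let $M$ consist of $0$, $1$ and all points of $[0,1]$ at which two distinct payoff lines of one follower cross, so that $|M|=O(km^2)$. Take an optimal solution of~\eqref{eq:program}. The function $p\mapsto\sum_ip^\top B_iy_i$ is affine, and by symmetry we may assume that it is non-decreasing.

Round every $p_i$ up to the nearest point of $M$. A best response to $p_i$ remains a best response, because no crossing is passed. Rounding is monotone, so each difference $p_j-p_i$ keeps its sign or becomes zero. Hence \eqref{eq:split} still holds, and the objective does not decrease. Some optimal interval therefore has both endpoints in $M$. We evaluate $W^+$ on all such intervals.

(c) Take an optimal solution of~\eqref{eq:program}. The program depends on $y_i$ only through the vector $A_iy_i$, which lies in a space of dimension at most $r$, and the $k$ numbers $p_j^\top B_iy_i$. So we may give every $y_i$ a support of size at most $r+k+1$. With these responses fixed, the program depends on $p_j$ only through the $k$ vectors $p_j^\top A_i$ and the number $\sum_ip_j^\top B_iy_i$. So we may give every $p_j$ a support of size at most $kr+2$.

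There are polynomially many choices of such supports. Each leaves a program with a constant number of variables and polynomially many constraints of degree at most two. Its optimal solutions are described by a first-order formula over the reals with a constant number of variables. For formulas with rational coefficients, fixed degree and a fixed number of variables, one can decide satisfiability and find a real algebraic solution in polynomial time \cite{renegar,bpr}. We solve each program and keep the best solution.
\end{proof}

\subsection{Two Followers}

For $k=2$, condition~\eqref{eq:split} places only one inequality on each response, apart from the restriction on its support. Both parts of the next theorem rest on this.

\begin{theorem}\label{thm:two}
Let $k=2$.
\begin{enumerate}[(a)]
\item In a zero-sum game, $W^*$ and an optimal commitment can be computed by solving $m^4$ linear programs.
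\item If $B_1,B_2\ge0$, a commitment with $W^+(P)\ge(1-\epsilon)W^*$ can be computed in time polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $v_i=f_i(p_i)$ and $u_i=p_{3-i}^\top A_iy_i$. Program~\eqref{eq:program} asks to minimize $\max(v_1+u_2,\,v_2+u_1)$, subject to $u_i\ge v_i$ and to $y_i$ being supported on best responses to $p_i$. A number $u_i$ arises from such a $y_i$ exactly when there are best responses $a_i,b_i$ to $p_i$ with
\[
p_{3-i}^\top A_ie_{a_i}\le u_i\le p_{3-i}^\top A_ie_{b_i}.
\]
Once $a_1,b_1,a_2,b_2$ are fixed, we have $v_i=p_i^\top A_ie_{a_i}$, and the problem is a linear program in $p_1,p_2,u_1,u_2$.

(b) We may assume that $1/\epsilon$ is an integer. We may also assume $W^*>0$, since otherwise every commitment is optimal. Then $W^*\ge\omega$ for a number $\omega=2^{-\operatorname{poly}}$ that depends only on the input size (Lemma~\ref{lem:bits} in the Appendix). Let $b$ be the largest entry of $B_1$ and $B_2$, and put $\theta=\epsilon\omega/(16b)$. Let $Y$ consist of $0$ and all powers of $1-\epsilon/2$ in $[\theta,1]$. This set has polynomial size.

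Take an optimal solution of~\eqref{eq:program}, and write $d_i=(p_{3-i}-p_i)^\top A_i$. By preserving $d_iy_i$, $p_1^\top B_iy_i$ and $p_2^\top B_iy_i$, we may assume that $y_i$ has support of size at most four. Choose an action in this support at which $d_i$ is largest. Round the other coordinates of $y_i$ down to $Y$, and move the removed mass to the chosen action.

The support does not grow and $d_iy_i$ does not decrease, so \eqref{eq:split} still holds. Each coordinate $y_{ia}$ in the old support is replaced by a non-negative number that is at least $(1-\epsilon/2)y_{ia}-\theta$. The objective is therefore at least $(1-\epsilon/2)W^*-8\theta b\ge(1-\epsilon)W^*$.

Each follower has $O(m^4|Y|^3)$ rounded responses. For each pair of them, \eqref{eq:program} is a linear program in $p_1,p_2,\tau$. We solve all of these and return the best segment $\conv\{p_1,p_2\}$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

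\subsection{Probes}

All of our reductions use one kind of follower. We identify a follower's action with his payoff from it, which can be any rational affine function on $\Delta_n$. Write $\|h\|=\max_{\Delta_n}|h|$.

\begin{definition}[Probe]
Let $G$ and $H$ be finite non-empty sets of affine functions, called \emph{bases} and \emph{tests}. The \emph{probe} with these data has an action with payoff $g+h$ for each $g\in G$ and $h\in H\cup\{0\}$. The action \emph{accepts} if $h=0$ and \emph{rejects} otherwise. A point \emph{passes} if all tests are non-positive there, and \emph{passes strictly} if all are negative.

Given a mixed response, let $\bar g\in\conv G$ be its expected base. We call the probe \emph{active} if he accepts with positive probability.
\end{definition}

Multiplying a test by a positive constant does not change which points pass. To give a probe \emph{tolerance} $\delta$ means to rescale his tests in this way so that $\|h\|\le\delta$ for all $h\in H$.

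\begin{lemma}\label{lem:probe}
Consider a probe facing a commitment $P$.
\begin{enumerate}[(a)]
\item If he is active under a maxmin response, then each of his witnesses $q$ passes, and $\bar g\ge\bar g(q)-\max_{h\in H}\|h\|$ on $P$.
\item Suppose that $q\in P$ passes strictly, and that some $g^*\in\conv G$ satisfies $g^*\ge\max_{g\in G}g(q)$ on $P$. Then every maxmin response accepts with probability one and has $\bar g\ge\max_{g\in G}g(q)$ on $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be the probe's best-response value, as in Lemma~\ref{lem:witness}.

(a) Some accepting action $g$ is a best response to $q$. Hence $g(q)\ge g(q)+h(q)$ for every test $h$. The payoff of the response is at most $\bar g+\max_h\|h\|$ everywhere, and at least $f(q)\ge\bar g(q)$ on $P$.

(b) Here $f(q)=\max_gg(q)$, and the mixture $g^*$ of accepting actions guarantees this much on $P$. So $q$ is a witness. No rejecting action is a best response to $q$, and both claims follow from Lemma~\ref{lem:witness}(a).
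\end{proof}

For a probe with a single base, (b) says that he surely accepts if some minimizer of the base on $P$ passes strictly.

\subsection{Three Leader Actions}\label{sec:three}

Fix a Subset Sum instance. Put $S_j=a_1+\dots+a_j$, with $S_0=0$, and let
\[
\Theta=T+\sum_{j=1}^NS_{j-1},\qquad\eta=\frac1{4N+8},\qquad Z=\frac{2NS(S+2)}{\eta}.
\]
Identify $\Delta_3$ with the triangle in the $(x,z)$-plane that has vertices $(0,0)$, $(2S,0)$ and $o=(0,Z)$. It contains the box $[0,S]\times[0,NS]$. For $s\in\{0,\dots,N\}$ and a commitment $P$, define
\[
\ell_s(x,z)=z-sx,\qquad\psi(s)=-\min_P\ell_s,\qquad d_j=\psi(j)-\psi(j-1).
\]
The increments $d_j$ will carry the choice of a subset. A probe can measure them because any point $(x,z)\in P$ that minimizes $\ell_s$ on $P$ up to an error $\eta$ satisfies
\begin{equation}\label{eq:subgrad}
\psi(s')\ge s'x-z\ge\psi(s)+(s'-s)x-\eta\qquad\text{for all }s'.
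\end{equation}

\begin{lemma}\label{lem:polygon}
For $I\subseteq[N]$, let $c_j=S_j$ if $j\in I$ and $c_j=S_{j-1}$ otherwise. Put $C_s=c_1+\dots+c_s$ and $v_j=(c_j,\,jc_j-C_j)$. The points $v_1,\dots,v_N$ lie in $[0,S]\times[0,NS]$. They satisfy $\ell_s(v_j)\ge-C_s$ for all $s\in\{0,\dots,N\}$, with equality for $s\in\{j-1,j\}$. Moreover, $C_N=\Theta$ if and only if $a(I)=T$.
\end{lemma}
\begin{proof}
The sequence $(c_j)$ is non-decreasing and lies in $[0,S]$. Hence $jc_j-C_j\in[0,NS]$, and $-\ell_s(v_j)=C_j+(s-j)c_j\le C_s$, with equality for $s\in\{j-1,j\}$. Finally, $C_N=\Theta-T+a(I)$.
\end{proof}

\begin{theorem}\label{thm:n3}
For every fixed $\kappa>0$, games with $n=3$, $m=2$ and leader payoffs in $\{0,1\}$ are gap-hard with $\alpha-\beta\ge k^{1-\kappa}$.
\end{theorem}
\begin{proof}
We use $4N+4$ probes of tolerance $\eta$. Each has one base and one test, and so has two actions. The leader receives $1$ from a probe who accepts and $0$ from one who rejects.
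\begin{description}
\item[Lower probes] For each $j\in[N]$ and $c\in\{S_{j-1},S_j\}$: base $\ell_{j-1}$ and test $c-\eta-x$.
\item[Upper probes] For each $j\in[N]$ and $c\in\{S_{j-1},S_j\}$: base $\ell_j$ and test $x-c-\eta$.
\item[End probes] For each $(s,\theta)\in\{(0,0),(N,\Theta)\}$: two probes with base $\ell_s$, one with test $\ell_s+\theta-\eta$ and one with test $-\ell_s-\theta-\eta$.
\end{description}

Suppose that $a(I)=T$, and commit to $P=\conv\{v_1,\dots,v_N\}$. By Lemma~\ref{lem:polygon}, $v_j$ minimizes both $\ell_{j-1}$ and $\ell_j$ on $P$. It strictly passes the lower probes of index $j$ with $c\le c_j$ and the upper probes of index $j$ with $c\ge c_j$. These are three of the four probes of index $j$. Since $\ell_0(v_1)=0$ and $\ell_N(v_N)=-\Theta$, the minimizers $v_1$ and $v_N$ strictly pass the corresponding end probes. Lemma~\ref{lem:probe}(b) gives $W^-(P)\ge3N+4$.

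Conversely, fix any commitment and any maxmin responses. Lemma~\ref{lem:probe}(a) and \eqref{eq:subgrad} give the following implications.
\begin{itemize}
\item If the lower probe $(j,c)$ is active, then $d_j\ge c-2\eta$.
\item If the upper probe $(j,c)$ is active, then $d_j\le c+2\eta$.
\item If both end probes for $(s,\theta)$ are active, then $\theta-\eta\le\psi(s)\le\theta+2\eta$.
\end{itemize}
Since $a_j>4\eta$, the lower probe $(j,S_j)$ and the upper probe $(j,S_{j-1})$ cannot both be active. So at most three probes of each index are active.

Suppose that $3N+4$ probes are active. Then all end probes are active, and so are exactly three probes of each index $j$. These three include both probes for one value $c_j\in\{S_{j-1},S_j\}$, so $|d_j-c_j|\le2\eta$. As $\sum_jd_j=\psi(N)-\psi(0)$, we obtain
\[
\Bigl|\Theta-\sum_jc_j\Bigr|\le(2N+4)\eta<1.
\]
Both numbers are integers, so they are equal, and the instance has a solution by Lemma~\ref{lem:polygon}. On a no-instance, therefore, at most $3N+3$ probes are active.

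Finally, replace each probe by $\nu=(4N+4)^{\lceil1/\kappa\rceil}$ copies, and call a probe active if one of his copies is. The same argument gives $\alpha=(3N+4)\nu$ and $\beta=(3N+3)\nu$. Since $k=(4N+4)\nu$, we have $\nu\ge k^{1-\kappa}$.
\end{proof}

In a zero-sum game we cannot choose the leader's rewards freely. They can be simulated, however, by forcing her worst case to lie near the vertex $o$. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:n3zs}
Zero-sum games with $n=3$ and $m=2$ are gap-hard.
\end{theorem}

\subsection{Five Leader Actions}\label{sec:five}

With two more leader actions, hardness no longer needs large numbers, and the additive gap becomes linear in $k$. The placement of points below follows \cite{alp}.

\begin{theorem}\label{thm:n5}
There is $\epsilon_0>0$ such that, under every tie-breaking rule, it is NP-hard to approximate the optimal value within additive error $\epsilon_0k$. This holds for games with $n=5$, $m=6$, leader payoffs in $\{0,1\}$, and integer follower payoffs bounded by a polynomial in $k$.
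\end{theorem}
\begin{proof}
Take a cubic graph with vertex set $[N]$, edge set $E$ and independence number $\iota$. Approximating $\iota$ within some constant factor is NP-hard \cite{ak}, and $\iota\ge N/4$. It therefore suffices to build a game with $k=N+|E|=5N/2$ whose optimal value is $|E|+\iota$ under every rule.

Identify $\Delta_5$ with $\{u\in\reals^4:u\ge0,\ \sum_lu_l\le5N^4\}$, and let $v_j=(j,j^2,j^3,j^4)$. Let $\Sigma=\{u\in\reals^4:u_l\ge-1\text{ for all }l,\ \sum_lu_l\le1\}$. This simplex lies in $[-4,4]^4$ and has the origin in its interior. Put $\delta=1/(100(N+1)^4)$. Every probe has base $0$ and five tests, which are the facet inequalities of a small simplex.
\begin{description}
\item[Vertex probes] The probe of $j$ uses $v_j+\delta\Sigma$, and pays the leader $1$ when he accepts.
\item[Edge probes] The probe of $\{i,j\}\in E$ uses $(v_i+v_j)/2+2\delta\Sigma$, and pays the leader $1$ when he rejects.
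\end{description}
Scaling the tests by $1/\delta$ makes the follower payoffs polynomially bounded integers.

Fix a commitment $P$ and responses, and let $J$ be the set of vertices whose probes are active. If adjacent vertices $i,j$ lie in $J$, the midpoint of their witnesses belongs to $P$ and strictly passes the probe of $\{i,j\}$. That probe then pays nothing. If $J$ spans $e(J)$ edges, the leader thus receives at most $|E|+|J|-e(J)\le|E|+\iota$.

Conversely, let $J$ be a maximum independent set and $P=\conv\{v_j:j\in J\}$. The probes of the vertices in $J$ surely accept. Consider an edge $\{i,j\}$, labeled so that $j\notin J$. Let $\phi$ be the affine function with $\phi(s,s^2,s^3,s^4)=(s-i)^2((s-j)^2-\frac12)$. It is non-negative on $P$ and at most $-1/4$ at $(v_i+v_j)/2$. The absolute values of its coefficients sum to at most $2(N+1)^4$. On the simplex of this edge we therefore have $\phi\le-\frac14+16\delta(N+1)^4<0$. No point of $P$ passes, so the edge probe surely rejects. Hence $W^-(P)\ge|E|+\iota$.
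\end{proof}

\subsection{Two and Three Followers}\label{sec:few}

Fix a Subset Sum instance again. Put $D=N(N+1)/2$ and $\gamma=16^{-N}/(24S)$, and let $\rho$ be a rational of polynomial length with $0<\rho\le\gamma/(20D)$. The leader's actions form three blocks:
\[
O=\{o\},\qquad R=\{r_0,r_1\},\qquad Q=\{q_\emptyset\}\cup\{q_i:i\in[N]\}\cup\{q_{ij}:1\le i<j\le N\}.
\]
For a mixed strategy $p$, let $\mu_X$ be the probability of block $X$, and put $h_X=1-\rho-\mu_X$. Let $\xi=p(r_1)$, $b_i=Dp(q_i)$ and $b_{ij}=Dp(q_{ij})$. With $w_i=4^{-i}$, define the linear functions
\[
x=(1+\gamma)\sum_iw_ib_i,\qquad z=(1+\gamma)\Bigl(\sum_iw_i^2b_i+2\sum_{i<j}w_iw_jb_{ij}\Bigr).
\]
Checking pure actions shows that $0\le x,z\le D\mu_Q$. Let $H_Q$ consist of the tests
\[
h_Q,\qquad b_i-1,\qquad b_i+b_j-b_{ij}-1\ \ (i<j),\qquad\pm\Bigl(\sum_ia_ib_i-T\Bigr)-\frac12 .
\]
The following lemma, in the manner of \cite{pv,matsui}, reduces Subset Sum to comparing $z$ with $x^2$.

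\begin{lemma}\label{lem:parabola}
\begin{enumerate}[(a)]
\item Every point that passes $H_Q$ has $x\le1/2$. On a no-instance it also has $z\ge x^2+\gamma$.
\item On a yes-instance there is a point $q^*$ with $\mu_Q=1$, $z=x^2$ and $h(q^*)\le-\rho$ for all $h\in H_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $x=(1+\gamma)x_0$ and $z=(1+\gamma)z_0$. All $b_i$ lie in $[0,1]$, so $x_0\le1/3$ and $x\le1/2$. The difference $b_{ij}-b_ib_j$ is at least $-b_ib_j$, and also at least $-(1-b_i)(1-b_j)$. Averaging these bounds with weights $1-b_i$ and $b_i$ gives $b_{ij}-b_ib_j\ge-b_i(1-b_i)$. Therefore
\[
z_0-x_0^2\ge\sum_iw_i\Bigl(w_i-2\sum_{j>i}w_j\Bigr)b_i(1-b_i)\ge\frac13\sum_iw_i^2b_i(1-b_i).
\]
On a no-instance, rounding each $b_i$ to the nearest integer must change $\sum_ia_ib_i$ by at least $1/2$. So some $b_i$ is at distance at least $1/(2S)$ from $\{0,1\}$, and $b_i(1-b_i)\ge1/(4S)$. This gives $z_0-x_0^2\ge2\gamma$, and hence $z-x^2=(1+\gamma)(z_0-x_0^2-\gamma x_0^2)\ge\gamma$.

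(b) Let $\sigma\in\{0,1\}^N$ indicate a solution. Set $b_i=\sigma_i/(1+\gamma)$ and $b_{ij}=\sigma_i\sigma_j/(1+\gamma)$. These $D$ actions each receive probability at most $1/D$, and we put the remainder on $q_\emptyset$. Then $z=x^2$ and $h_Q=-\rho$. The second and third kinds of test are at most $-\gamma/(1+\gamma)$, and the last kind is at most $\gamma S-\frac12$. Both bounds are below $-\rho$.
\end{proof}

On a yes-instance, put $t^*=x(q^*)$, $r^*=(1-t^*)r_0+t^*r_1$ and $P^*=\conv\{o,q^*,r^*\}$. Each game below has a probe with two bases $g_0,g_1$. We specify them by a formula for $g_t=(1-t)g_0+tg_1$, so that the expected base of any response is $g_t$ for some $t\in[0,1]$.

\begin{theorem}\label{thm:k2}
Games with $k=2$ and non-negative leader payoffs are gap-hard.
\end{theorem}
\begin{proof}
We use two probes of tolerance $\rho$.
\begin{description}
\item[$F_Q$] has base $0$ and tests $H_Q$.
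\item[$F_O$] has bases $g_t=x-t\mu_Q+t\mu_R-\xi$ and test $h_O$.
\end{description}
The leader receives $1$ from each probe who accepts. In addition, she receives $(ux-z)/(2D)$ when $F_O$ plays an action with base $g_u$, for $u\in\{0,1\}$. The expectation of this extra term is $(tx-z)/(2D)\in[-\frac12,\frac12]$. Adding a constant at the end makes all her payoffs non-negative.

On a yes-instance, commit to $P^*$. The function $g_{t^*}$ vanishes on $P^*$, and $g_0(o)=g_1(o)=0$. By Lemma~\ref{lem:probe}(b), both probes surely accept, and the expected base of $F_O$ satisfies $g_t\ge0$ on $P^*$. Evaluating at $q^*$ and $r^*$ gives $t\le t^*$ and $t\ge t^*$. Since $t^*x-z$ vanishes on $P^*$, we have $W^-(P^*)=2$.

On a no-instance, fix any commitment $P$ and responses. If a probe is inactive, the leader receives at most $3/2$. Otherwise, the witness of $F_O$ has $\mu_O\ge1-\rho$. Since $g_t(o)=0$ and $\|g_t\|\le D$, Lemma~\ref{lem:probe}(a) gives
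\begin{equation}\label{eq:gt}
g_t\ge-D\rho-\rho\ge-2D\rho\qquad\text{on }P.
\end{equation}
The witness $q$ of $F_Q$ passes $H_Q$, so $g_t(q)\le x(q)-t+2\rho$. Hence $t\le x(q)+4D\rho$. By Lemma~\ref{lem:parabola}(a), at $q$ we have $tx-z\le x^2-z+2D\rho\le-\gamma/2$. Thus $W^*\le2-\gamma/(4D)$.
\end{proof}

This gap is exponentially small, as Theorem~\ref{thm:two}(b) leads one to expect. With a third follower we can move the product $tx$ from the objective into a constraint. We then arrange the rewards in a cycle, so that the leader earns almost nothing unless all three probes are active.

\begin{theorem}\label{thm:k3}
Fix $c\ge1$. Games with $k=3$ and leader payoffs in $\{0,1\}$ are gap-hard with $\alpha=1$ and $\beta=V^*\in(0,2^{-n^c}]$. In particular, it is NP-hard to distinguish an ambiguity gap of exactly $1$ from one of at least $2^{n^c}$.
\end{theorem}
\begin{proof}
Choose $\rho\le2^{-n^c}$, where $n=D+4$. We use three probes of tolerance $\rho$. A probe who rejects pays the leader nothing.
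\begin{center}
\begin{tabular}{c|ccc}
Probe & Bases & Tests & Leader's payoff on acceptance\\ \hline
$F_O$ & $g_t=tx-z+\xi-t\mu_R$ & $h_O$ & $\mu_R$\\
$F_Q$ & $0$ & $H_Q$ & $\mu_O$\\
$F_R$ & $\phi=x+\xi+\mu_O$ & $h_R$ & $\mu_Q$
\end{tabular}
\end{center}

First we bound the payoff when some probe is inactive. If all are inactive, it is $0$. Otherwise, in the cyclic order $F_O,F_Q,F_R$, some active probe $F_X$ is followed by an inactive one. The witness of $F_X$ has $\mu_X\ge1-\rho$, and the only probe who pays on block $X$ is his inactive successor. So the leader's payoff at this witness is at most $\rho$.

Against a singleton commitment at most one probe is active, since $\rho<1/2$. Hence $V^*\le\rho$. At the point $(1-\rho)o+\rho r_0$ the test $h_O$ vanishes, so $F_O$ has an accepting best response, which pays $\rho$. Therefore $V^*=\rho$.

On a yes-instance, commit to $P^*$. The function $g_{t^*}$ vanishes on $P^*$, and $g_0(o)=g_1(o)=0$. The point $r^*$ minimizes $\phi$ on $P^*$, because $\phi(r^*)=\phi(q^*)=t^*<1=\phi(o)$. Lemma~\ref{lem:probe}(b), applied at $o$, $q^*$ and $r^*$, shows that all three probes surely accept. The leader receives $\mu_R+\mu_O+\mu_Q=1$ everywhere.

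It remains to show that on a no-instance the three probes cannot all be active. Suppose that they are, and let $q$ and $r$ be witnesses of $F_Q$ and $F_R$. Again $g_t(o)=0$ and $\|g_t\|\le D$, so \eqref{eq:gt} holds for the expected base of $F_O$. From $\mu_Q(q)\ge1-\rho$ and $\mu_R(r)\ge1-\rho$ we get
\[
g_t(q)\le t\,x(q)-z(q)+\rho,\qquad g_t(r)\le D\rho+\xi(r)-t+\rho .
\]
Together with \eqref{eq:gt}, these give
\[
z(q)\le t\,x(q)+3D\rho,\qquad t\le\xi(r)+4D\rho .
\]
Lemma~\ref{lem:probe}(a), applied to $F_R$, gives $\xi(r)\le\phi(r)\le\phi(q)+\rho\le x(q)+2\rho$. Hence $t\le x(q)+6D\rho$. Since $x(q)\le1/2$, we conclude that $z(q)\le x(q)^2+6D\rho<x(q)^2+\gamma$. This contradicts Lemma~\ref{lem:parabola}(a). So $W^*=\rho=V^*$ on a no-instance.
\end{proof}

\begin{remark}
In Theorems~\ref{thm:n3}, \ref{thm:n5}, \ref{thm:k2} and~\ref{thm:k3}, the leader's payoff is constant on the commitment that we construct. These four results therefore also hold if she is restricted to \emph{consistent} commitments, as in \cite{dkm,dfps}.
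\end{remark}

The last case of the classification shows that Theorem~\ref{thm:two}(a) does not extend to a third follower. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:k3zs}
Zero-sum games with $k=3$ are gap-hard.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{alp} M.~A. Abam, A.~M. Lavasani and D. Pankratov. Maximum weight convex polytope. arXiv:2207.12915, 2022.
\bibitem{ak} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237, 2000.
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{Journal of the ACM} 43, 1996.
\bibitem{islands} C. Bautista-Santiago, J.~M. D\'iaz-B\'a\~nez, D. Lara, P. P\'erez-Lantero, J. Urrutia and I. Ventura. Computing optimal islands. \emph{Operations Research Letters} 39, 2011.
\bibitem{bll} D. Beauch\^ene, J. Li and M. Li. Ambiguous persuasion. \emph{Journal of Economic Theory} 179, 2019.
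\bibitem{cdr} N. Collina, R. Derr and A. Roth. The value of ambiguous commitments in multi-follower games. arXiv:2409.05608, 2024.
\bibitem{cs} V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. \emph{ACM Conference on Electronic Commerce}, 2006.
\bibitem{dkm} A. Di Tillio, N. Kos and M. Messner. The design of ambiguous mechanisms. \emph{Review of Economic Studies} 84, 2017.
\bibitem{dfps} P. D\"utting, M. Feldman, D. Peretz and L. Samuelson. Ambiguous contracts. \emph{Econometrica} 92, 2024.
\bibitem{dfr} P. D\"utting, M. Feldman and Y. Rashti. Succinct ambiguous contracts. arXiv:2503.02592, 2025.
\bibitem{ghwx} J. Gan, M. Han, J. Wu and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.
\bibitem{gs} I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 1989.
\bibitem{karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
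\bibitem{matsui} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{Journal of Global Optimization} 9, 1996.
\bibitem{pv} P.~M. Pardalos and S.~A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1, 1991.
\bibitem{plhp} G. Personnat, T. Lin, S. Hossain and D.~C. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387, 2025.
\bibitem{renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{Journal of Symbolic Computation} 13, 1992.
\bibitem{schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{sinha} A. Sinha. Stackelberg games with convex risk measures. arXiv:2611.28974, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Additional Proofs from Section~\ref{sec:alg}}

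\begin{lemma}\label{lem:bits}
There is a polynomial $\pi$ such that every game of encoding length $L$ with $k=2$, $B_1,B_2\ge0$ and $W^*>0$ has $W^*\ge2^{-\pi(L)}$.
\end{lemma}
\begin{proof}
Take an optimal solution of~\eqref{eq:program}. Consider the following linear forms in $(p_1,p_2)$: the coordinates, the differences $p_i^\top A_i(e_a-e_b)$, and the entries of $d_i=(p_{3-i}-p_i)^\top A_i$. Prescribing their signs gives a feasible system of linear equations and strict inequalities on $\Delta_n\times\Delta_n$. Such a system has a rational solution of polynomial length \cite{schrijver}. Replace $(p_1,p_2)$ by this solution. Their supports and their sets of best responses are unchanged.

Next replace $y_i$ by a vector of polynomial length with the same support and with $d_iy_i\ge0$, as follows. If $d_i$ has a positive entry on the support, put all but an exponentially small mass on that action, and spread the rest uniformly over the support. Otherwise the original inequality $d_iy_i\ge0$ forces $d_i$ to vanish on the support, and we use the uniform distribution.

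The new solution satisfies \eqref{eq:split}. Because $B_i\ge0$, whether $\sum_ip_j^\top B_iy_i$ is positive depends only on the supports. So the new objective value is a positive rational of polynomial length.
\end{proof}

\subsection{Additional Proofs from Section~\ref{sec:hard}}\label{app:hard}

In a zero-sum game, let $\Lambda(p)$ be the sum of the followers' payoffs at $p$ under their chosen responses. The leader's payoff is $-\max_P\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:n3zs}]
We keep the notation of Section~\ref{sec:three}, and write $\mu=z/Z$ for the probability of $o$. There are $2N+1$ \emph{weighted} probes. Each has one test $h$, and we call $h(o)$ his weight.
\begin{description}
\item[Upper probes] For each $j\in[N]$ and $c\in\{S_{j-1},S_j\}$, take the test
\[
h=w\,\bigl(x-c-\eta+(c+\eta+1)\mu\bigr)
\]
and the base $(\|h\|/\eta)\,\ell_j$. The weight is $w=a_j$ if $c=S_{j-1}$, and $w=S+1$ if $c=S_j$.
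\item[End probe] Take the base $0$ and the test $h=(S+1)(\ell_N+\Theta-\eta)/(Z+\Theta-\eta)$. The weight is $S+1$.
\end{description}
Let $\Gamma$ be the sum of their bases. Put $K=2\sum_h\|h\|$, so that $K\ge2(S+1)$, and put $\delta=1/(12K)$. We add two more followers. The first has the single action $K\mu-\Gamma$. The second, the \emph{anchor}, is a probe with base $0$ and test $(2K/\delta)(1-\delta-\mu)$.

Let $\lambda_h$ be the probability that the weighted probe with test $h$ rejects. The bases cancel, so
\[
\Lambda=K\mu+\sum_h\lambda_hh+(\text{the anchor's payoff}).
\]

\emph{Yes-instances.} Let $a(I)=T$ and $P=\conv\{v_1,\dots,v_N,o\}$. Since $\ell_j(o)=Z>0$, the point $v_j$ still minimizes $\ell_j$ on $P$. The choice of $Z$ gives $(S+2)\mu(v_j)\le\eta/2$, so $v_j$ strictly passes the upper probes of index $j$ with $c\ge c_j$. Also, $v_N$ strictly passes the end probe, and $o$ strictly passes the anchor. By Lemma~\ref{lem:probe}(b), only the probes $(j,S_{j-1})$ with $j\in I$ can reject. Hence $\Lambda(o)\le K+T$, and $\Lambda(v_j)\le K/2+K/2$ for every $j$. Thus $W^-(P)\ge-(K+T)$.

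\emph{No-instances.} Fix a commitment $P$ and responses. We claim that the inactive weighted probes have total weight at least $T+1$. This is clear if a probe of weight $S+1$ is inactive. Otherwise, let $I$ be the set of $j$ for which the probe $(j,S_{j-1})$ is inactive.

By Lemma~\ref{lem:probe}(a), the witness of an active upper probe $(j,c)$ has $x\le c+\eta$ and minimizes $\ell_j$ up to an error $\eta$. So $d_j\le c+2\eta$ by \eqref{eq:subgrad}. The end probe gives $\psi(N)\ge\Theta-\eta$. We also have $\psi(0)\le0$, because $z\ge0$ on the triangle. Therefore
\[
\Theta-\eta\le\sum_jd_j\le\Theta-T+a(I)+2N\eta .
\]
As $(2N+1)\eta<1$, this gives $a(I)\ge T$. Equality is impossible on a no-instance, which proves the claim.

Suppose first that $\mu<1-2\delta$ throughout $P$. Then the anchor can guarantee $2K$ by rejecting, so $\Lambda\ge2K-K/2\ge K+T+1$ on $P$. Otherwise, take $p\in P$ with $\mu(p)\ge1-2\delta$. The anchor's payoff at $p$ is non-negative, because he can guarantee $0$. The affine function $K\mu+\sum_h\lambda_hh$ has norm at most $3K/2$, so its values at $p$ and $o$ differ by at most $6\delta K=1/2$. By the claim, its value at $o$ is at least $K+T+1$. In both cases $\max_P\Lambda\ge K+T+\frac12$, so $W^*\le-(K+T+\frac12)$.
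\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k3zs}]
We keep the notation of Section~\ref{sec:few}, and add a fourth block $R'=\{r'_0,r'_1\}$ with $\xi'=p(r_1')$. This does not affect Lemma~\ref{lem:parabola}. Put $C=2D+3$, and for an affine function $h$ write $\hat h=(2C/\rho)h+C$. The followers are three probes, whose tests are not rescaled.
\begin{center}
\begin{tabular}{c|cc}
Probe & Bases & Tests\\ \hline
$F_O$ & $g_t=\mu_Q+z-(1+t)x+(\xi-t\mu_R)+(t\mu_{R'}-\xi')$ & $\hat h_O$\\
$F_Q$ & $0$ & $\hat h$ for $h\in H_Q$\\
$F_R$ & $\phi=x+\xi+\mu_O+\mu_{R'}$ & $\hat h_R$
\end{tabular}
\end{center}
Note that $\phi\ge0$, $\|g_t\|\le2D$ and $g_t(o)=0$.

\emph{Yes-instances.} Let $r'^*=(1-t^*)r_0'+t^*r_1'$ and $P=\conv\{o,q^*,r^*,r'^*\}$. At these four points, in this order, $\phi$ takes the values $1,t^*,t^*,1$, and $g_{t^*}$ takes the values $0,1-t^*,0,0$. Since $h\le-\rho$ implies $\hat h<0$, Lemma~\ref{lem:probe}(b) applies to the three probes at $o$, $q^*$ and $r^*$. So all of them surely accept, and the expected base of $F_O$ satisfies $g_t\ge0$ on $P$. Evaluating at $r^*$ and $r'^*$ gives $t=t^*$. Hence $\Lambda=\phi+g_{t^*}\le1$ on $P$, and $W^-(P)\ge-1$.

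\emph{No-instances.} Suppose that some commitment $P$ and responses have $\Lambda\le1+\gamma/2$ on $P$. We derive a contradiction.

Let $p_O,q,r$ be witnesses of $F_O,F_Q,F_R$. By Lemma~\ref{lem:witness}(a), each follower's payoff on $P$ is at least the payoff of any of his actions at his witness. The bases alone give the lower bounds $-2D$, $0$ and $0$. If a witness had $h>0$ for one of the functions $h$ behind that follower's tests, then $\hat h>C$ there, and his lower bound would rise by $C$. This would give $\Lambda\ge3$. Therefore $\mu_O(p_O)\ge1-\rho$, $\mu_R(r)\ge1-\rho$, and $q$ passes $H_Q$.

We now bound the three payoffs at $q$. From here on, $x$ and $z$ stand for $x(q)\in[0,\frac12]$ and $z(q)$, and $\xi$ stands for $\xi(r)$.

The payoff of $F_Q$ is at least $0$.

The payoff of $F_R$ is at least $\phi(r)\ge\xi$. It is also at least $\phi(q)\ge x$, because $\hat h_R(q)>0$. So it is at least the convex combination $(1-x)x+x\xi$.

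The payoff function of $F_O$ is $g_t+\lambda\hat h_O$, where $\lambda$ is his probability of rejecting. On $P$ it is at least $g_t(p_O)\ge-2D\rho$. Since $g_t(r)\le\xi-t+\rho+2D\rho$, evaluating at $r$ gives
\[
\lambda\hat h_O(r)\ge t-\xi-5D\rho .
\]
At both $q$ and $r$ we have $h_O\in[1-2\rho,1-\rho]$. Hence $\hat h_O(q)\ge\frac12\hat h_O(r)\ge x\,\hat h_O(r)$. Moreover, $g_t(q)\ge1-2\rho+z-(1+t)x$. So the payoff of $F_O$ at $q$ is at least
\[
1-2\rho+z-(1+t)x+x\,(t-\xi-5D\rho).
\]

When we add the three bounds, the terms in $t$ and $\xi$ cancel. By Lemma~\ref{lem:parabola}(a),
\[
\Lambda(q)\ge1+z-x^2-2\rho-5D\rho x\ge1+\gamma-5D\rho\ge1+\tfrac34\gamma .
\]
This is the desired contradiction, so $W^*\le-(1+\gamma/2)$.
\end{proof}

\end{document}
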